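# UNIVERSAL GRAPHLET MPNNS: RECONSTRUCTING GRAPHS FROM GRAPHLETS WITH BOUNDEDLY MANY ROOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graphlet MPNNs label vertices and edges with counts of graphlets that have one or two roots. Their universality on $n$-vertex graphs, using graphlets on fewer than $n$ vertices, is known only under the Reconstruction Conjecture. We show that the conjecture can be dropped once a fixed number of roots is allowed. There is an absolute constant $t_0$ such that every graph on $n\ge3$ vertices is determined by its counts of graphlets with at most $n-1$ vertices and at most $t_0$ roots. This size is asymptotically optimal: for any fixed number of roots and any number of layers, graphlets on $n-O(n/\log n)$ vertices are necessary. The constant $t_0$ is large, and universality with one or two roots remains open.

## 1 INTRODUCTION

Message-Passing Neural Networks (MPNNs) cannot distinguish all graphs (Xu et al., 2019; Morris et al., 2019). A common remedy is to supply counts of rooted graphlets as features (Bouritsas et al., 2021; Barceló et al., 2021). Anonymous (2022) unified these proposals as Graphlet MPNNs and showed that a second root adds distinguishing power. Call a class of networks *universal* on $n$-vertex graphs if it distinguishes any two non-isomorphic ones. Graphlets on $n$ vertices trivially give universality. For smaller graphlets, the known guarantee is conditional.

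**Proposition 1** (Bouritsas et al., 2021)**.** If the Reconstruction Conjecture holds, then MPNNs with counts of all vertex-graphlets on $n-1$ vertices are universal on $n$-vertex graphs, for $n\ge3$.

The conjecture states that a graph on at least three vertices is determined by its *deck*, the multiset of isomorphism types of its vertex-deleted subgraphs. It dates from 1942 and remains open (Kelly, 1957; Kostochka & West, 2020).

Rooted counts appear to say more than the deck, because all counts taken at the same root are kept together. Hartman et al. (2025) used one root to reconstruct trees and certain graphs with an asymmetric vertex-deleted subgraph, and left the general case open. Other architectures obtain universality by keeping track of all vertices across subgraphs (Tahmasebi et al., 2020; Thiede et al., 2021), which counts do not do.

This leaves two questions. Does some fixed number of roots make graphlet counts universal? And can roots and message passing substantially reduce the size of the graphlets? We answer the first question positively and the second negatively.

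## 2 MULTI-ROOTED GRAPHLET MPNNS

We extend Graphlet MPNNs to any number of roots. Graphs are finite, simple and unlabelled, and logarithms are binary.

**Counting rooted graphlets.** Let $P^{\bar r}$ be a graphlet, not necessarily connected, with a tuple $\bar r$ of roots. As in Anonymous (2022), $\#\varphi(P^{\bar r},G^{\bar v})$ counts the maps $V_P\to V_G$ that send $\bar r$ to $\bar v$ and satisfy a condition $\varphi$. We require $\varphi$ to depend only on equalities and adjacencies between image vertices. This covers homomorphisms, subgraph isomorphisms and induced subgraph isomorphisms.

Let $\bar v=(v_1,\dots,v_t)$, with repetitions allowed. The *$k$-profile* of $(G,\bar v)$ is the multiset, over all $U\subseteq V_G$ with $|U|\le k$, of the isomorphism types of $G[U]$ with each $v_i\in U$ marked by $i$.

Grouping maps by their images shows that the profile determines all counts of graphlets on at most $k$ vertices rooted at subtuples of $\bar v$, including the empty subtuple. Conversely, the induced counts determine the profile, by downward induction on the set of marked vertices in $U$.

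**$(t,k)$-MPNNs.** These networks embed $t$-tuples of vertices, as follows.

- The initial embedding $\mathbf l^{(0)}_{\bar v}$ is a vector of counts of graphlets on at most $k$ vertices, rooted at subtuples of $\bar v$.
- A layer computes $\mathbf l^{(i+1)}_{\bar v}$ as an arbitrary function of $\mathbf l^{(i)}_{\bar v}$ and
$$\{\!\{(\mathsf{adj}(\bar v,w),\mathbf l^{(i)}_{\bar v[1\to w]},\dots,\mathbf l^{(i)}_{\bar v[t\to w]})\mid w\in V_G\}\!\}.$$
Here $\bar v[j\to w]$ replaces $v_j$ by $w$, and $\mathsf{adj}$ records the equalities and adjacencies between $w$ and $\bar v$.
- The readout is an arbitrary function of the multiset of final embeddings.

The case $t=1$ contains MPNNs with vertex-graphlets. The case $t=2$ contains the $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNNs of Anonymous (2022), which also attach edge-graphlet counts to messages.

## 3 UNIVERSALITY OF GRAPHLET MPNNS

For distinct vertices $u,v$, let $\mathsf{diff}(u,v)$ be the number of other vertices adjacent to exactly one of them.

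**Main result.** A bounded number of roots replaces the assumption in Proposition 1.

**Theorem 2.** There are absolute constants $t_0$ and $\Delta$ such that the following hold for all graphs $G,H$ on $n\ge3$ vertices.

- If $G$ and $H$ have the same multiset of $(n-1)$-profiles of $t_0$-tuples, then $G\simeq H$.
- If $\mathsf{diff}(u,v)\ge\Delta$ for all distinct vertices of $G$, then triples suffice in place of $t_0$-tuples.

In particular, $(t_0,n-1)$-MPNNs are universal on $n$-vertex graphs, even with no message-passing layer.

In the language of reconstruction, we mark $t_0$ vertices in every possible way and take the deck of each marked graph. The multiset of these decks determines the graph. The same statement with no marked vertex is the Reconstruction Conjecture.

**Proof idea.** The counting method of Lovász (1972) and Müller (1977) isolates one of $N$ objects with $\log N$ binary questions. Applied to all labelled copies of $G$ and $H$, it needs about $\log n$ questions per vertex. The task is to remove this dependence on $n$.

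We individualize a sequence of vertices, in the spirit of Zemlyachenko's valence reduction (Zemlyachenko et al., 1985). These vertices are not roots, so we must pay for enumerating their possible images. We choose the sequence that best trades this cost against the refinement it produces. Unless two vertices have nearly equal neighborhoods, a dichotomy follows: either many vertices are uniquely identified, or many small pieces separate from the graph.

In the first case we apply the counting method to the identified vertices. In the second we apply it to whole pieces, after using three roots to confine all changes to a single piece. This last step extends the idea behind Kelly's reconstruction of disconnected graphs. The proof is in Appendix A.1.

## 4 LOOKING AHEAD

**Size versus roots.** The graphlet size in Theorem 2 cannot be reduced by a constant factor.

**Theorem 3.** Fix $t\ge1$. For all sufficiently large $n$, there are connected $n$-vertex graphs $G,H$ such that:

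1. no $(t,k)$-MPNN with $k\le n-(3t+7)n/\log n$ distinguishes them; and
2. they are distinguished, without message passing, by the induced counts of one connected graphlet with $t+1$ roots and at most $4n/\log n$ vertices.

The roots can be chosen pairwise adjacent. For $t=1$ they can instead be chosen non-adjacent, in such a way that item 1 also holds for all $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNNs with graphlets of that size.

Hence, for every fixed $t\ge t_0$, the least universal graphlet size lies between $n-O(n/\log n)$ and $n-1$. The theorem also strengthens the separation of edge-graphlets from vertex-graphlets in Anonymous (2022). That paper asks whether non-adjacent roots add further power. They do when their counts are used as pair features.

Nýdl (1992) proved that unrooted counts on $(1-\varepsilon)n$ vertices do not determine all graphs. Our construction, given in Appendix A.2, builds on his idea of hiding the difference along long paths, and on the parity gadgets of Cai et al. (1992).

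**Fewer roots.** We have not optimized $t_0$. More than three roots are needed only when two vertices satisfy $\mathsf{diff}(u,v)<\Delta$, as happens in graphs of small maximum degree. A better treatment of that case would directly lower $t_0$. We do not settle the Reconstruction Conjecture or its versions with one or two roots.

## A APPENDIX

### A.1 Proof of main theorem

Suppose that non-isomorphic graphs $G,H$ on a set $V$ of $n\ge3$ vertices have the same multiset of $(n-1)$-profiles of $t$-tuples. By repeating entries, the same holds for shorter tuples. In this section, "profile" means $(n-1)$-profile.

Let $\mathcal F$ be the set of graphs on $V$ isomorphic to $G$ or $H$. Put $f(K)=|\mathrm{Aut}(G)|$ if $K\simeq G$, and $f(K)=-|\mathrm{Aut}(H)|$ if $K\simeq H$. We write $K(x,y)\in\{0,1\}$ for adjacency, with $K(x,x)=0$.

Let $K\in\mathcal F$ and $u\in V$, and let $\bar p$ be a tuple of fewer than $t$ other vertices. An *alternative* to $K$ at $(u,\bar p)$ is a graph $K'\in\mathcal F$ with $K'-u=K-u$ in which $(u,\bar p)$ has the same profile as in $K$. This includes $K$ itself.

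**Lemma 4.** The sum of $f$ over the alternatives to $K$ at $(u,\bar p)$ is zero. Consequently,
$$\sum_{K'\in\mathcal F:\ K'-u=K-u}f(K')=0.\tag{1}$$

*Proof.* The alternatives isomorphic to $G$ contribute the number of bijections $V\to V_G$ along which $G$ pulls back to an alternative. Group these bijections by the image of $(u,\bar p)$. The profile of $(u,\bar p)$ determines the isomorphism type of $(K-u,\bar p)$. Thus every tuple of $G$ with this profile contributes $|\mathrm{Aut}(K-u,\bar p)|$. The graph $H$ has equally many such tuples, and they contribute with the opposite sign. Summing over profiles gives (1). □

**Nearly equal neighborhoods.** We will take $t_0=\Delta+1$. Let $t=t_0$. If $n\le t$, the profile of a tuple listing all vertices determines the graph, so assume $n>t$.

Suppose that $\mathsf{diff}(u,v)<\Delta$ in $G$. Let $\bar p$ list $v$ and the vertices counted by $\mathsf{diff}(u,v)$. The profile determines $\mathsf{diff}(u,v)$ and the adjacencies between $u$ and $\bar p$. In any alternative, $u$ must therefore agree with $v$ on all unlisted vertices. Hence $G$ is its only alternative, contrary to Lemma 4.

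It remains to prove the second item of Theorem 2. From now on $t=3$, and all pairs in $G$ satisfy $\mathsf{diff}\ge\Delta$. The profiles give the same property for $H$. We choose large constants $\kappa$, $M_0$ and $\Delta$, in this order. Constants in $O(\cdot)$ depend only on the indicated subscripts.

We use the following *halving principle*. If $0/1$-valued features separate $N\ge1$ objects, then some product of at most $\log N$ features or their complements is the indicator of one object. To see this, repeatedly choose a feature that is not constant on the remaining objects and keep its smaller side.

#### A.1.1 Cells and stable sequences

Let $W=(w_1,\dots,w_m)$ be a sequence of distinct vertices of $K\in\mathcal F$. Each $w_i$ forms a *cell* by itself. The other vertices are partitioned into cells according to their neighbors in $W$. Write $C(x)$ for the cell of $x$, and $C_i$ for the cell of $w_i$ with respect to $(w_1,\dots,w_{i-1})$. Define
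$$\Psi(W)=\sum_{\text{cells }C}\sqrt{|C|},\qquad \mathsf{cost}(W)=\sum_{i=1}^m\log(2|C_i|).$$
There are at most $\Psi(W)$ cells, and $|W|\le\mathsf{cost}(W)$. Call $W$ *$\lambda$-stable* if no extension increases $\Psi$ by more than $\lambda$ times the increase in cost.

Let $\mathsf{maj}(w,C)$ be the majority value of $K(w,\cdot)$ on $C$, with value $0$ in a tie. Put
$$\mathsf{Out}(w)=\{x\mid K(w,x)\ne\mathsf{maj}(w,C(x))\},\qquad \mathsf{In}(x)=\{w\mid x\in\mathsf{Out}(w)\}.$$

Suppose that we append new vertices $y_0,\dots,y_\ell$. Let $F_i=\mathsf{Out}(y_i)\setminus\bigcup_{j<i}\mathsf{Out}(y_j)$, computed with respect to $W$. Once $y_0,\dots,y_i$ have been appended, $F_i$ is a union of cells. Splitting a cell $C$ into parts of sizes $a$ increases $\Psi$ by $\sum(\sqrt a-a/\sqrt{|C|})$. Each term is nonnegative, and is at least $\sqrt a/4$ when $a\le|C|/2$. Since $|F_i\cap C|\le|C|/2$,
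$$\Psi(W,y_0,\dots,y_\ell)-\Psi(W)\ge\tfrac14\sum_i\sqrt{|F_i|}.\tag{2}$$

Let $W$ be $\lambda$-stable. Apply (2) first to $w$, and then to $(w,y)$, where appending $y\in\mathsf{Out}(w)$ costs at most $\log(2|\mathsf{Out}(w)|)$. For a suitable function $\beta(m)=c_\lambda\log^2(2m)$ with $c_\lambda\ge1$, this gives
$$|\mathsf{Out}(y)|\le\beta(|C(w)|)\quad\text{for all }y\in\{w\}\cup\mathsf{Out}(w).\tag{3}$$
Moreover,
$$\sum_C|C|^{1/4}\beta(|C|)^2=O_\lambda(\Psi(W)).\tag{4}$$

**Lemma 5.** Fix $\lambda,d,\eta>0$, and let $\Delta$ be sufficiently large. If $W$ is $\lambda$-stable, at most $\eta\Psi(W)$ vertices $x$ in non-singleton cells satisfy $|\mathsf{Out}(x)|\le d$.

*Proof.* Call these vertices light, and put $m_0=(2/\eta)^2$. By (3), we may increase $d$ so that all vertices in non-singleton cells of size below $m_0$ are light. Take a maximal family of disjoint pairs of light vertices, each pair within a cell, and let $p$ be its size. There are at most $p+\eta\Psi(W)/2$ non-singleton cells. Hence there are at most $3p+\eta\Psi(W)/2$ light vertices.

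Give each vertex $w$ the weight $|C(w)|^{-3/4}$. For a chosen pair $x,x'$, consider the set of vertices $w$ with $K(x,w)\ne K(x',w)$. It differs in at most $2d$ vertices from the union of the cells on which $x$ and $x'$ have different majority values. This union has at least $\Delta-2d$ vertices. By subadditivity of the fourth root, the set has weight at least $(\Delta-2d)^{1/4}-2d$.

Every such $w$ has $x$ or $x'$ in $\mathsf{Out}(w)$. Summing over the pairs and using (3) and (4),
$$p\big((\Delta-2d)^{1/4}-2d\big)\le\sum_w|C(w)|^{-3/4}|\mathsf{Out}(w)|=O_\lambda(\Psi(W)).$$
Thus $3p\le\eta\Psi(W)/2$ for large $\Delta$. □

Call $x$ *regular* if $\mathsf{In}(x)\subseteq\mathsf{Out}(x)$ and $|\mathsf{In}(x)|\ge\Delta/2$.

**Lemma 6.** If $W$ is $\lambda$-stable, there are $O_\lambda(\Psi(W))$ irregular vertices.

*Proof.* Within a cell, $\mathsf{diff}(x,x')\le|\mathsf{In}(x)|+|\mathsf{In}(x')|$. So at most one vertex per cell has $|\mathsf{In}(x)|<\Delta/2$.

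Put $q(x)=\sum_{w\in\mathsf{In}(x)}1/|C(w)|$. By (3) and (4), $\sum_xq(x)=O_\lambda(\Psi(W))$. Choose $m_1\ge8$ such that $\beta(m)\le m/16$ for all $m\ge m_1$. Each of the following conditions holds for only $O_\lambda(\Psi(W))$ vertices $x$:

1. $q(x)\ge1/m_1$;
2. the average of $q$ on $C(x)$ is at least $1/8$;
3. $x\in\mathsf{Out}(w)$ for some $w$ that lies in $\mathsf{Out}(x')$ for at least one eighth of the $x'\in C(x)$.

For the last condition, a cell $C$ has at most $8\beta(|C|)$ such vertices $w$, and each has $|\mathsf{Out}(w)|\le\beta(|C|)$ by (3).

Suppose that $x$ satisfies none of these conditions and that $w\in\mathsf{In}(x)\setminus\mathsf{Out}(x)$. Put $C=C(x)$ and $C'=C(w)$. Then $|C'|>m_1$. Choose $x'\in C$ and $w'\in C'$ independently and uniformly, and let $o(a,b)$ indicate $b\in\mathsf{Out}(a)$. Modulo two,
$$o(a,b)+o(b,a)=\mathsf{maj}(a,C(b))+\mathsf{maj}(b,C(a)).$$
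Sum this over the pairs $(x,w),(x,w'),(x',w),(x',w')$. The right side cancels. Since $o(w,x)=1$ and $o(x,w)=0$, one of the other six indicators always equals $1$.

By conditions 1–3, each of $o(w',x)$, $o(w',x')$ and $o(x',w)$ has mean below $1/8$. By (3), $o(x,w')$ has mean at most $\beta(|C'|)/|C'|\le1/16$. Both $o(w,x')$ and $o(x',w')$ have mean at most $1/2$. The former has mean at most $1/16$ if $|C|\ge|C'|$, and the latter has mean at most $1/16$ otherwise. The six means therefore sum to less than $1$, a contradiction. □

#### A.1.2 The dichotomy

Choose $W$ to maximize $\Psi(W)-\kappa\,\mathsf{cost}(W)$ over all sequences in $G$ and in $H$. By symmetry, assume that the maximum is attained in $G$, and write $\Psi=\Psi(W)$. Then $W$ is $\kappa$-stable. Comparison with the empty sequence gives
$$|W|\le\mathsf{cost}(W)\le\Psi/\kappa,\qquad\Psi\ge\sqrt n\ge\sqrt\Delta.$$

An *$(s,L)$-system* in a graph $K$ consists of disjoint vertex sets of size at most $s$, called *pieces*, and a partition of their union $Z$ into *kinds*, such that:

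- every kind meets at least $L$ pieces; and
- if $x,x'$ have the same kind and $y$ lies in neither of their pieces, then $K(x,y)=K(x',y)$.

We always have $L\ge2s+3$. For $x\in Z$, define its *base row* by $b_x(y)=K(x',y)$, where $x'$ is any vertex of the same kind whose piece does not contain $y$. A vertex $y\ne x$ is *linked* to $x$ if $K(x,y)\ne b_x(y)$. Links stay within pieces.

For $x,y\in Z$, we have $b_x(y)=K(x',y')=b_y(x)$, where $x',y'$ have the respective kinds and lie in two further pieces. So this value depends only on the two kinds, and links are symmetric. Connectivity of a piece always refers to its links.

**Lemma 7.** At least one of the following holds in $G$.

1. At least $\Psi/4$ vertices outside $W$ form singleton cells.
2. For some $s\ge2$, there is an $(s,5s)$-system with more than $4\Psi$ pieces. The pieces are connected, have at least two vertices and avoid $W$. The kinds are the nonempty intersections of cells with $Z$.

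*Proof.* Suppose that item 1 fails. By (3) and Lemma 5, non-singleton cells of size below $M_0$ contain at most $\Psi/8$ vertices. Hence cells of size at least $M_0$ contribute at least $\Psi/2$ to $\Psi$. Take $M_0$ to be a power of two with $\sum_{2^j\ge M_0}2^{-j/4}<1/2$. Then, for some $M=2^j\ge M_0$, the union $T$ of the cells with sizes in $[M,2M)$ satisfies $|T|\ge M^{1/4}\Psi$. Put $s=\lceil M^{1/100}\rceil$.

Let $G^*$ join distinct $x,y$ when $x\in\mathsf{Out}(y)$ and $y\in\mathsf{Out}(x)$. Write $d(x)$ for the degree in $G^*$. A regular vertex $x$ has neighborhood $\mathsf{In}(x)\setminus\{x\}$, so $d(x)\ge\Delta/2-1$.

Give a walk $y_0,\dots,y_\ell$ in $G^*$ the weight $\prod_i(2+2d(y_i))$. The reciprocal weights of all walks from a fixed vertex sum to at most $\sum_{\ell\ge0}2^{-\ell-1}=1$. Thus at most $s$ of these walks have weight at most $s$.

*Claim.* Let $y_0,\dots,y_\ell$ be a shortest path in $G^*$ with $y_0\in T$. If no irregular vertex has distance below $\ell$ from $y_0$, then the path has weight at most $s$.

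To prove the claim, append the path to $W$. Define $F_i$ as in (2), with $F_i=\emptyset$ for $i<0$, and put $\sigma=\sum_i\sqrt{|F_i|}$. A regular vertex in $\mathsf{Out}(y_j)$ is equal or adjacent to $y_j$ in $G^*$. Since the path is shortest, $y_i\in F_{i-1}$ for $0<i<\ell$. If $\ell>0$, the last vertex lies in some $F_j$ with $j<\ell$. Stability and (2) now give
$$\frac\sigma4\le\kappa\log(4M)+2\kappa\sum_i\log(2+2|F_i|)\le\kappa\log(4M)+\frac\sigma8+O_\kappa(\ell+1).$$

For $i\le\ell-2$, all neighbors of $y_i$ are regular, so they lie in $F_{i-2}\cup F_{i-1}\cup F_i$. Therefore
$$(\ell-1)\sqrt{\Delta/2-1}\le\sum_{i\le\ell-2}\sqrt{d(y_i)}\le3\sigma.$$
For large $\Delta$, the two inequalities imply $\sigma=O_\kappa(\log M)$. Since $\log(2+2d)/\sqrt d\to0$, they also imply that the vertices with $i\le\ell-2$ contribute a factor of at most $M^{1/200}$ to the weight. Each of the at most two remaining vertices has degree at most $\sum_i|F_i|\le\sigma^2$. For large $M_0$, they contribute at most another factor $M^{1/200}$. This proves the claim.

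Suppose that the component of $x\in T$ in $G^*$ contains an irregular vertex. By the claim, a walk of weight at most $s$ leads from a nearest such vertex to $x$. By Lemma 6, this happens for only $O_\kappa(s\Psi)$ vertices $x$. For every other $x\in T$, the claim shows that its component has at most $s$ vertices. We obtain at least $(M^{1/4}/s-O_\kappa(1))\Psi$ components of size at most $s$ that consist of regular vertices.

While some cell meets at least one but fewer than $5s$ of these components, discard the components it meets. At most $5s\Psi$ are discarded, so more than $4\Psi$ remain for large $M_0$. Take these as pieces.

If $x$ lies in a piece and $y$ lies outside it, then $y\notin\mathsf{In}(x)$, so $G(x,y)=\mathsf{maj}(y,C(x))$. We thus have an $(s,5s)$-system whose links are the edges of $G^*$ in $Z$. Finally, vertices of $W$ have empty $\mathsf{In}$-sets, so they belong to no piece. □

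We derive a contradiction in both cases. For every $K\in\mathcal F$, fix an isomorphism onto $G$ or $H$. The *record* of a vertex sequence in $K$ consists of this target graph and the image of the sequence. Two graphs with the same record have an isomorphism fixing the sequence pointwise.

#### A.1.3 Many singleton cells

Let $S$ be the set of vertices outside $W$ that form singleton cells in $G$. Suppose that $\Psi/4\le|S|$, and note that $|S|\le\Psi$. Put
$$h=2\,\mathsf{cost}(W)+3\sqrt{|W||S|},\qquad\text{so that}\quad h+1=O(\Psi/\sqrt\kappa).$$

**Lemma 8.** In every $K\in\mathcal F$ with $K-S=G-S$, the sequence $W$ has cost at most $|W|+h$. It has at most $2^{h+1}$ records among these graphs.

*Proof.* Let $C_i$ refer to $G$. Let $c_i$ be the size of the corresponding cell in $K$, and let $x_i$ count its vertices in $S$. Then $c_i\le|C_i|+x_i$. If a vertex is counted in both $x_i$ and $x_j$, with $i<j$, then $C_j\subseteq C_i\setminus\{w_i\}$. Hence
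$$\sum_ix_i/|C_i|^2\le|S|\sum_{a\ge1}a^{-2}\le2|S|.$$
Using $\log(1+z)\le2\sqrt z$ and Cauchy–Schwarz,
$$\sum_i\log c_i\le\sum_i\Big(2\log|C_i|+\log\big(1+x_i/|C_i|^2\big)\Big)\le h.$$

In $G$ or $H$, generate a random sequence as follows. Choose the $i$-th vertex uniformly among the unused vertices whose adjacencies to the earlier choices match those of $w_i$, stopping if there is none. The record of $W$ in $K$ is generated with probability $1/\prod_ic_i\ge2^{-h}$. So each target has at most $2^h$ records. □

We maintain a graph $K$ and a set $X\subseteq S$, starting with $(G,S)$. The *survivors* are the graphs $K'\in\mathcal F$ with $K'-X=K-X$. To *freeze* a set $A$ in a survivor $K'$ means to replace $(K,X)$ by $(K',X\setminus A)$. This leaves a nonempty subset of the survivors.

*Step 1: keep the vertices of $X$ in singleton cells.* Call the neighborhood in $W$ of a vertex outside $W$ its *color*. For each survivor, consider the set of vertices of $S$ whose color in $G$ does not occur in that survivor. This set depends only on the record of $W$. By Lemma 8 and a union bound, some $A\subseteq S$ of size $O(h+1)$ meets every such set of size at least $|S|/100$. Freeze $A$ in $G$.

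Every survivor now has at least $0.99|S|$ of the original colors of $S$. These colors occur only on $S$, so at least $0.98|S|$ of them occur exactly once. Choose a survivor maximizing the size of the set $A'$ of vertices of $S$ in non-singleton cells. Freeze $A'$ in that survivor.

Each vertex of $A'$ keeps a cell-mate outside $X$ in every remaining survivor. By maximality, all vertices of $X$ form singleton cells in all survivors. In particular, all survivors have the same cells. Both properties persist when we append vertices to the sequence and freeze them.

*Step 2: restore stability.* While some survivor admits an extension that increases $\Psi$ by more than $2\kappa$ times its cost, append that extension and freeze its vertices in that survivor. Let $W'$ be the final sequence and $c$ the total added cost. The choice of $W$ and Lemma 8 give, in any final survivor,
$$2\kappa c\le\Psi(W')\le\Psi+\kappa(|W|+h+c).$$
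Thus $c=O(\Psi/\sqrt\kappa)$ and $\Psi(W')=O_\kappa(\Psi)$. The sequence $W'$ is $2\kappa$-stable in every survivor.

*Step 3: remove the remaining exceptions.* With respect to $W'$ and the present set $X$, put $E(K)=\bigcup_{u\in X}\mathsf{Out}_K(u)$. Its vertices lie in non-singleton cells. By (3), with $\lambda=2\kappa$, the vertices of $X\cup E(K)$ have $\mathsf{Out}$-sets of size at most $\beta(1)$. For large $\Delta$, Lemma 5 therefore gives
$$|E(K)|\,\big(1+\log(2\beta(1))\big)\le\Psi/\sqrt\kappa$$
in every survivor.

Choose a survivor maximizing $|E(K)|$. For each $y\in E(K)$, choose $u_y\in X$ with $y\in\mathsf{Out}_K(u_y)$, and freeze these vertices. Every remaining survivor $K'$ has $E(K')\supseteq E(K)$, and hence equality. Append the vertices $u_y$, and then those of $E(K)$. This costs at most $\Psi/\sqrt\kappa$. Call the resulting sequence $W''$.

In every survivor, each remaining $u\in X$ is now adjacent to all or none of each cell. For large $\kappa$,
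$$|X|\ge0.98|S|-O(\Psi/\sqrt\kappa)\ge\Psi/5.$$

*Step 4: halving.* Given the earlier images, each appended vertex has at most as many possible images as its cell had vertices. So the number $N$ of records of $W''$ among survivors satisfies $\log N=O(\Psi/\sqrt\kappa)$. Choose $\kappa$ large enough that $2\log N<|X|$.

Consider an isomorphism between survivors that fixes $W''$ pointwise. It maps every cell outside $X$ onto itself. By Step 3, it remains an isomorphism if we replace it by the identity outside $X$. The survivors therefore form at most $N$ orbits under permutations of $X$.

The vertices of $X$ have distinct neighborhoods outside $X$. Hence the following features are $0/1$-valued and separate these orbits:

- the number of vertices of $X$ with a prescribed neighborhood outside $X$;
- the number of edges in $X$ whose ends have two prescribed neighborhoods outside $X$.

By halving, the indicator of one orbit is a product of at most $\log N$ features or complements. Expand the product. Each term involves at most $2\log N<|X|$ vertices of $X$, so it depends only on $K-u$ for some $u\in X$. By (1), its sum against $f$ over the survivors is zero. But $f$ is a nonzero constant on the chosen orbit. This is a contradiction.

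#### A.1.4 Many pieces

Splitting pieces into their connected components preserves a system, its base rows and its links. Deleting a vertex restricts the base rows and links, and reduces $L$ by at most one. We always split pieces after a deletion.

**Lemma 9.** In an $(s,L)$-system with $L\ge2s+3$, a vertex $x\in Z$ is linked to $y\ne x$ if and only if at most $s$ vertices $x'\ne x$ satisfy $\mathsf{diff}(x,x')\le2s$ and $K(x',y)=K(x,y)$.

*Proof.* If $x,y$ are not linked, every other vertex of the kind of $x$ whose piece avoids $y$ qualifies. There are at least $L-2>s$ of them.

Suppose that they are linked, in a piece $B$, and that $x'\notin B$ satisfies $K(x',y)=K(x,y)$. At least $L-2>2s$ vertices $y'$ of the kind of $y$ lie in pieces avoiding $x$ and $x'$. Each satisfies
$$K(x',y')=K(x',y)=K(x,y)\ne b_y(x)=K(x,y').$$
Thus $\mathsf{diff}(x,x')>2s$, and only vertices of $B$ can qualify. □

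For fixed $s$, it follows that the links at $x$, its connected piece, and its base row away from $x$ are *intrinsic*: they are the same in every system containing $x$.

Take the system from item 2 of Lemma 7. Let $\mathcal G$ consist of the graphs in $\mathcal F$ that differ from $G$ only within pieces and in which every piece remains connected. These graphs have the same cells, kinds and base rows.

The *type* of a piece is the isomorphism type of its link graph, with vertices labelled by their kinds. Two graphs in $\mathcal G$ with the same multiset of types are isomorphic. Call $u\in B$ *removable* if $B-u$ is connected. Every piece has a removable vertex.

**Lemma 10.** Let $K\in\mathcal G$, let $u$ be removable in a piece $B$, let $p\in B-u$, and let $u'\notin B$ have the kind of $u$. Every alternative $K'$ to $K$ at $(u,u',p)$ belongs to $\mathcal G$.

*Proof.* Equality of profiles gives a bijection $z\mapsto z'$ of $V\setminus\{u,u',p\}$ and isomorphisms $\psi:K-z\to K'-z'$ fixing $u,u',p$. Choose $z\notin B\cup\{u'\}$, and transport the system of $K-z$ along $\psi$.

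The graph $K'-z'-u=K-z'-u$ now carries two $(s,5s-2)$-systems. In the transported one, the piece of $p$ is $\psi(B)-u$. In the original one, it is contained in $B-u$. Connected pieces are intrinsic, so comparing sizes gives $\psi(B)=B$.

In both systems, before $u$ is deleted, $u$ and $u'$ have the same kind. Since the base row of $u'$ is intrinsic,
$$K'(u,y)=b_{u'}(y)=K(u,y)\quad\text{for all }y\notin B\cup\{u',z'\}.$$
The profile gives $K'(u,u')=K(u,u')$. A second choice of $z$ covers $y=z'$. Thus $K'$ differs from $K$ only within $B$. Finally, $B$ is connected in the transported system and links are intrinsic, so $B$ is connected in $K'$. □

**Lemma 11.** No graph in $\mathcal G$ has two pieces of the same type.

*Proof.* Suppose that distinct pieces $B,B'$ have the same type in $K\in\mathcal G$, as witnessed by $\theta:B\to B'$. Choose a removable $u\in B$, put $u'=\theta(u)$, and choose $p\in B-u$. Let $K'$ be any alternative at $(u,u',p)$. By Lemma 10, $K'\in\mathcal G$.

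Since $|Z|\ge5s$, we can choose $z,z',\psi$ as above with $z,z'\notin B\cup B'$ and $z'\notin W$. By Lemma 9, $\psi$ maps each of $B,B'$ onto itself and preserves links and base rows. For $x\in B$, the vertices $\psi(x)$ and $\psi(\theta(x))$ thus have the same base row on $W$. They therefore have the same kind.

It follows that $\psi\theta\psi^{-1}$ witnesses that $B,B'$ have the same type in $K'$. Since $B'$ is unchanged, $K'\simeq K$. All alternatives now have the same nonzero value of $f$, contrary to Lemma 4. □

*Counting sets of types.* Choose a representative of each kind, and list the representatives after $W$. Adjacencies to $W$ are the same throughout $\mathcal G$. Hence the number $N$ of records of this list in $\mathcal G$ satisfies
$$\log N\le1+\mathsf{cost}(W)+\sum_C\log|C|\le4\Psi.$$

We claim that the record determines the set of types. Let $\psi$ be an isomorphism between two graphs in $\mathcal G$ that fixes the list. It preserves every cell of $W$. By Lemma 9, applied at the representatives, it also preserves the base row of every kind.

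Let $Y$ be the union of the cells meeting $Z$. For $x\in Y$, draw an arc to each $y\ne x$ at which $x$ differs from the base row of the kind $C(x)\cap Z$. Call a strongly connected subset of $Y$ with no outgoing arc an *island*. The map $\psi$ preserves islands and their isomorphism types as cell-labelled digraphs. The islands meeting $Z$ are exactly the pieces. The other islands are identical in all graphs of $\mathcal G$. Subtracting them proves the claim.

*Halving.* Let $\nu_B(K)\ge1$ count the removable vertices of $B$ in $K$. Put $g(K)=f(K)\prod_B\nu_B(K)$ for $K\in\mathcal G$.

Fix a piece $B$ and all adjacencies outside $B\times B$. The sum of $g$ over the resulting graphs in $\mathcal G$ is zero. To see this, write $\nu_B$ as a sum over removable vertices $u$. For each $u$, Lemma 10 shows that the graphs in which $u$ is removable form a union of complete classes of alternatives. Each class has $f$-sum zero by Lemma 4.

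By Lemma 11, the number of pieces of a prescribed type is a $0/1$-valued feature. By halving, the indicator of one set of types is a product of at most $4\Psi$ such features or complements. There are more than $4\Psi$ pieces, so every term in its expansion is independent of some piece. Its sum against $g$ is therefore zero. But $g$ is a nonzero constant on the graphs with that set of types.

Both cases of Lemma 7 are impossible, which proves Theorem 2. □

### A.2 Details and proof on size versus roots

Put $p=t+1$ and $r=\lfloor(\log n)/3\rfloor$. In this section, constants may depend on $t$.

**Plugs.** A *plug* has as vertices the signed exterior monomials $\pm e_S$, for $\emptyset\ne S\subseteq[r]$. The *level* of $\pm e_S$ is $|S|$. Join $\omega$ to $e_j\wedge\omega$ whenever the latter is nonzero, and join $e_j$ to $-e_j$. This graph is connected. Call $e_1,\dots,e_r$ its *ports* and $\pm e_{[r]}$ its *terminals*.

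Permutations of $[r]$ act as automorphisms, and precisely the odd ones exchange the terminals. Every automorphism preserving the levels and the set of ports arises in this way. Indeed, fixing the ports fixes level one, and each higher vertex is determined by its neighbors one level below.

**The graphs.** Start with $K_{p,r}$, and call the vertices on its $p$-side *poles*.

- Replace each vertex by a *hub*, consisting of the even-weight binary vectors indexed by its incident edges.
- For each incidence with an edge $e$, add a plug. Join each hub vertex $y$ to its terminal $(-1)^{y_e}e_{[r]}$.
- Between the ports of the two plugs of each edge, place $L$ *layers* of $r$ numbered vertices. Join consecutive sets by perfect matchings. The two plugs and these layers form a *cable*.
- Add a *cap* adjacent to all hub vertices.
- For the version with adjacent roots, completely join the hubs of distinct poles.

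Put $D=p2^r$. Attach leaves so that hub vertices have degree $D$, vertices of level $i$ have degree $D+i$, and the cap has degree above $D+r$. Choose $L$ maximal subject to having at most $n$ vertices, and pad with leaves at the cap. Then $pr^2L=n-O(n^{2/3}\log n)$.

A *branch* is a non-pole hub together with its $p$ cables. Let $G_\pi$ be the graph whose matchings are given by the list of permutations $\pi$. The *sign* of $\pi$ is the product of their signs. Let $G$ have only identity matchings, and obtain $H$ by replacing one of them with a transposition.

Call hubs, plugs, layers and the cap *regions*, placing each leaf with its neighbor. The regions other than the cap are the nodes of a subdivision of $K_{p,r}$, called the *skeleton*.

**Lemma 12.** Let $Y$ be a connected set of skeleton regions containing a hub. Suppose that $\pi,\pi'$ differ only on matchings incident with $Y$.

1. If their signs agree, there is a region-preserving isomorphism $G_\pi\to G_{\pi'}$ fixing every vertex outside $Y$.
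2. If $Y$ contains more than $k/(r-1)$ layers, every tuple avoiding $Y$ has the same $k$-profile in $G_\pi$ and $G_{\pi'}$.

*Proof.* Three operations, with leaves moved along, give isomorphisms between the graphs $G_\pi$. We may permute a layer. We may apply an even permutation to a plug. We may also apply odd permutations to two plugs at one hub, while adding the corresponding weight-two vector to that hub.

The first operation transfers a change from one matching to the next. Together with the second, it lets us multiply any single matching incident with $Y$ by an even permutation. With the third and the connectivity of $Y$, we can change the signs of any two such matchings. All of this takes place within $Y$, proving item 1.

For item 2, consider all lists agreeing with $\pi$ away from $Y$. By item 1, the profile is constant on each sign class. Fix a set $U$ of at most $k$ vertices. Some layer in $Y$ has two vertices outside $U$. Exchanging their partners in one adjacent matching is a bijection between the sign classes, and it preserves the subgraph induced on $U$. Summing over $U$ shows that the two profiles agree. □

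**Proof of Theorem 3, item 1.** Let $\bar v$ have at most $p$ entries and avoid some pole hub. After removing its regions from the skeleton, all branches avoiding $\bar v$ lie in one component $Y(\bar v)$. This component contains at least $(r-p)pL$ layers. For large $n$,
$$(r-1)(r-p)pL>n-(3t+7)n/\log n\ge k,$$
so both parts of Lemma 12 apply.

We show by induction that every $t$-tuple $\bar v$ has the same embedding in $G_\pi$ and $G_{\pi'}$ whenever the lists differ only on matchings incident with $Y(\bar v)$.

*Base case.* This is Lemma 12(2).

*Inductive step.* Equal signs are covered by Lemma 12(1), so assume that the signs differ. For each region $R$, choose a branch avoiding $\bar v$ and $R$. Obtain $\pi''$ from $\pi$ by a transposition between two layers of that branch.

By induction, every $w\in R$ sends the same message to $\bar v$ in $G_\pi$ and $G_{\pi''}$. Lemma 12(1) gives an isomorphism $G_{\pi''}\to G_{\pi'}$ fixing $\bar v$ and preserving $R$. Hence the multisets of messages from $R$ agree in $G_\pi$ and $G_{\pi'}$. Taking all regions completes the induction.

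For the readout, group tuples by their tuples of regions. For each group, make a transposition in a branch of $G$ that avoids those regions. This preserves the embeddings in the group. The resulting graph has a region-preserving isomorphism to $H$. So the final multisets agree.

Finally, let $t=1$ and leave the poles unjoined. Adjacent vertices $v,w$ then avoid some pole hub. By Lemma 12(2), the inductive step remains valid when their $k$-profile is added to the message. This covers all edge-graphlets of the stated size. □

**Proof of Theorem 3, item 2.** Let $U_j$ consist of all vertices except those in layers $2,\dots,L-1$ of branches other than the $j$-th. Let $Q=G[U_1]$, rooted at the zero vectors of the pole hubs. It is connected and has at most $n/r+O(n^{2/3}\log n)\le4n/\log n$ vertices. Let $\alpha$ count its automorphisms fixing the roots.

The graph $Q$ contains all vertices of degree at least three, together with all their neighbors. An induced embedding of $Q$ into $G_\pi$ must therefore map these vertices bijectively onto those of $G_\pi$ and preserve their degrees. It follows that the embedding preserves levels and maps plugs, hubs and pole hubs onto objects of the same sort. It maps the complete first branch onto some branch $j$, so its image is $U_j$. For fixed root images, each $j$ contributes either $0$ or $\alpha$ embeddings.

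At the zero vectors in $G$, every $j$ contributes, because permuting branches gives automorphisms. The count there is $r\alpha$.

Suppose that every $j$ contributes at some tuple of $H$. This tuple consists of one vector $y^a$ from each pole hub $a$. Let $(-1)^{x_e}$ be the product of the matching signs in the cable $e$. Pair the terminal $\varepsilon e_{[r]}$ at one end of this cable with $(-1)^{x_e}\varepsilon e_{[r]}$ at the other end. By our description of plug automorphisms, cable isomorphisms preserve this pairing.

In $Q$, the terminals of the first branch that are adjacent to the roots are paired with those adjacent to the zero vector of its hub. Let $z^j$ be the image of that vector under an embedding onto $U_j$. For every edge $e=aj$ of $K_{p,r}$, we obtain
$$y^a_e+z^j_e=x_e\pmod2.$$
Sum over all edges. The left side is zero, since all hub vectors have even weight. The right side is one, by the definition of $H$. Thus no tuple of $H$ has count $r\alpha$, and $Q$ distinguishes $G$ from $H$. □
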